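# Large well-connected networks of mutually reinforcing indicators mimic a structural latent factor model

Claude

*Autonomous unpublished manuscript*

**Summary**. A univariate latent factor model is called structural if treatments and outcomes are related to the indicators only through the latent variable. This can be tested, and repeated failure to reject might be taken as evidence for a causally efficacious latent. We show that the same behavior arises in a broad class of systems containing no latent variable. Consider $n$ ordinal variables in a pairwise Markov network with non-negative interactions, conditional probabilities bounded away from zero, and edge expansion $\kappa$. We construct one univariate latent and one set of monotone item response functions which serve simultaneously for all treatments and outcomes whose information about the network is at most $H\ge 1$. For $d$ items drawn at random, the structural model then holds with expected total variation error at most $Cd(H/n)^{c\kappa}$, where $C$ and $c$ depend only on the bound on the conditional probabilities. No condition is placed on the rank or the sparsity of the interactions. The error for fixed $d$ vanishes when $\kappa\log(n/H)\to\infty$, and examples show that it need not vanish when this quantity stays bounded. Conversely, every likelihood-ratio monotone model with finitely many latent levels and item types can be approximated by such networks. Implications for the interpretation of factor models are discussed.

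## 1. Introduction

VanderWeele and Vansteelandt (2022) distinguish a *basic* latent factor model, which only describes the associations among indicators, from a *structural* one, in which the indicators have no effects of their own and are affected only through the latent $\eta$. Under the structural model, any other variable $Z$ is independent of the indicators given $\eta$. They derive tests of this restriction for linear measurement. Their discussion leaves two questions. Why do univariate models fit so often, if a univariate cause cannot be presumed? And how much is learned when a scale passes structural tests across many treatments and outcomes? They suggest that this would be evidence, although not proof, for the structural interpretation.

The main rival to a common cause is a network in which the indicators reinforce one another. Van der Maas et al. (2006) showed that such mutualism can produce the correlations usually attributed to a general factor. VanderWeele and Batty (2020) proved that linear dynamics with strictly positive effects and decaying innovations leave at most one factor in equilibrium. For binary items, an Ising network is equivalent to an item response model whose dimension is the rank of the interaction matrix, after a suitable choice of its diagonal (Epskamp et al., 2018; Marsman et al., 2018). That representation is univariate only at rank one, and differences between sparse networks and univariate models have been used to tell the two apart (van Bork et al., 2021). These equivalences concern the distribution of the indicators alone, that is, the basic model. Epskamp et al. (2018) ask which experiments or additional data could separate the two interpretations.

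In this paper we show that, in a large noisy network with symmetric pairwise interactions, mutual reinforcement and good connectivity suffice to produce a *univariate* latent, whatever the rank. For items sampled from the network, this latent also satisfies the *structural* restriction, up to a vanishing error. The same item response functions apply for every treatment or outcome whose information is small relative to the number of nodes. We also determine which latent models can arise, and how much connectivity is required.

Every distribution on many discrete variables becomes approximately independent on most small subsets after suitable conditioning (Montanari, 2008; Raghavendra and Tan, 2012). The content of our result is that one ordered variable suffices, and that it is the same for all $Z$. In physical terms, the phases of a ferromagnet on an expander are totally ordered, even with arbitrary bounded external fields. Related descriptions are known for random surfaces on lattices (Sheffield, 2005), for zero-field Ising models on regular locally tree-like graphs (Montanari et al., 2012), and for cooperative differential equations with vanishing noise (Jiang et al., 2024).

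The proof starts from the cluster swapping of Sheffield (2005), which builds on Edwards and Sokal (1988) and van den Berg (1993); see also van Engelenburg et al. (2026). The use of expansion to bring large clusters into contact follows an idea of Alon et al. (2004), and our comparison of energies is in the spirit of Lebowitz (1977). The new step is an entropy argument that rules out the coexistence of large clusters of opposite sign, even under distributions far from the original one in total variation.

## 2. Network Models and Their Empirical Implications

Let $X=(X_1,\ldots,X_n)$, with $n\ge2$, consist of variables with values in $\{0,\ldots,m\}$, where $m\ge1$. These nodes represent all the symptoms, attitudes or skills in some domain, of which a scale records only a few. We suppose that

$$P(x)\propto\exp\Big\{\sum_i\tau_i(x_i)+\sum_{i<j}W_{ij}(x_i,x_j)\Big\}. \tag{1}$$

For $m=1$ this is the Ising model. It is the equilibrium of a process in which nodes are repeatedly redrawn from their conditional distributions, so that each node is a direct cause of its neighbors (Lauritzen and Richardson, 2002). No common cause is present. Define the strength of an edge as its smallest local log odds ratio,

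$$J_{ij}=J_{ji}=\min_{0\le a,b<m}\{W_{ij}(a+1,b+1)-W_{ij}(a+1,b)-W_{ij}(a,b+1)+W_{ij}(a,b)\},$$

and put $J_{ii}=0$. We use three assumptions, with $\rho>0$ and $\kappa>0$.

(A1) *Mutual reinforcement.* $J_{ij}\ge0$ for all $i$ and $j$.

(A2) *Noise.* $P(X_i=a\mid X_j,\ j\ne i)\ge\rho$ for all $i$ and $a$ and all values of the other nodes.

(A3) *Connectivity.* $\sum_{i\in A,\,j\notin A}J_{ij}\ge\kappa|A|(n-|A|)/n$ for every set of nodes $A$.

Assumption (A3) holds with $\kappa$ independent of $n$ for complete graphs with strengths of order $1/n$, and for sparse expanders with strengths bounded below. It allows pronounced communities, provided the connections between them are not negligible.

We call an item response function $f(a\mid\eta)$ *monotone* if it is positive and each ratio $f(a\mid\eta)/f(a-1\mid\eta)$ is non-decreasing in $\eta$. This is the likelihood-ratio ordering considered by Holland and Rosenbaum (1986). It implies that the mean response is non-decreasing, and for binary items it asks nothing more. A distribution of $Z$ and $d$ items follows a *structural monotone model* if, for some real latent $\eta$, the items are independent given $(\eta,Z)$, with monotone response functions that do not involve $Z$.

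To treat outcomes and treatments together, let $Q$ be any joint distribution of $(Z,X)$. Writing $D$ for Kullback–Leibler divergence, define the *information* in $Z$ as

$$\mathcal I(Q)=E_Q\,D(Q_{X\mid Z}\,\|\,P).$$

Let $S=n^{-1}\sum_iX_i$ be the mean score over the whole network, and let TV denote total variation distance. All proofs are in the Appendix.

*Theorem 1*. There are constants $C,c>0$, depending only on $\rho$, with the following property. Suppose that model (1) satisfies (A1)–(A3), and let $1\le H\le n$. Then there exist a non-decreasing function $\eta$ of $S$ and monotone response functions $f_1,\ldots,f_n$ such that, for every $Q$ with $\mathcal I(Q)\le H$ and every $d\ge1$,

$$\frac1{n^d}\sum_{i_1,\ldots,i_d}\mathrm{TV}\Big(Q_{Z,\eta,X_{i_1},\ldots,X_{i_d}},\ \ Q_{Z,\eta}\prod_{r=1}^df_{i_r}(\cdot\mid\eta)\Big)\le Cd\Big(\frac Hn\Big)^{c\kappa}. \tag{2}$$

The second distribution in (2) follows a structural monotone model exactly. The latent and the response functions are chosen before $Z$ is specified. The items are then drawn uniformly at random, without reference to $Z$.

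Suppose first that $Z$ is an outcome, so that $X$ has distribution $P$. Then $\mathcal I(Q)$ is the mutual information between $Z$ and $X$, which is at most $\log p$ if $Z$ has $p$ levels. For fixed $\rho$, $\kappa$ and $d$, the error therefore vanishes for any collection of $o(n)$ binary outcomes, considered jointly. The outcomes may depend on the nodes in any way. One might be directly affected only by a particular tenth of the nodes, and another only by a different tenth.

Suppose next that $Z$ is a randomized treatment. A treatment that adds a function $\phi(x)$ to the exponent in (1) has information at most $\max\phi-\min\phi$. One that holds $r$ nodes fixed replaces $P$ by a conditional distribution, and has information at most $r\log(1/\rho)$. The theorem thus covers threshold changes of total size $o(n)$, and direct manipulation of $o(n)$ nodes. In the same way it allows negative or higher-order terms of total size $o(n)$ in the untreated population.

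The theorem does not assert that $\eta$ varies appreciably. However, the average covariance between two sampled items is exactly $\mathrm{Var}(S)$, so it must do so whenever that covariance is appreciable. In this case even a treatment with bounded information can have a substantial effect: with $\phi=\theta S$, the derivative of $E(S)$ at $\theta=0$ is $\mathrm{Var}(S)$.

Theorem 1 rests on the following ordering property.

*Theorem 2*. Assume (A1)–(A3). Let $Q$ and $Q'$ be distributions of $X$ with $D(Q\|P)+D(Q'\|P)\le H$, where $H\ge1$, and with marginals $q_i$ and $q_i'$. Let $S$ and $S'$ be the mean scores of independent draws from them. Then, with $C,c>0$ depending only on $\rho$,

$$\frac1n\sum_i\sum_{a>b}\{q_i(a)q_i'(b)-q_i(b)q_i'(a)\}^+\le E(S-S')^++C\Big(\frac Hn\Big)^{c\kappa}. \tag{3}$$

The left side is zero exactly when every $q_i$ lies below $q_i'$ in likelihood-ratio order. So when the last term is small, a subpopulation that scores lower overall than another is lower on essentially every node. Two subpopulations with the same overall score have essentially the same profile.

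## 3. Consequences for Testing and the Limits of the Result

### 3.1 Tests of the structural interpretation

*Corollary 1*. In the setting of Theorem 1, suppose that $Z$ and the $d$ items are observed on $N$ independent subjects. For any test, the rejection probabilities under the network and under the structural monotone model in (2) differ by at most $CNd(H/n)^{c\kappa}$, on average over the choice of items. In particular, if the test is valid for all structural monotone models, its average power exceeds its level by at most this amount.

The tests of VanderWeele and Vansteelandt (2022) also assume linear measurement. They may therefore reject for a network, just as they may for a true common cause measured nonlinearly. The restriction in their Section 3.3 is that $E(X_i\mid Z=z)$ has the form $\gamma_i+\lambda_i\beta(z)$. It holds approximately whenever the mean score is concentrated near two values, as in network accounts of healthy and disordered states (Cramer et al., 2016).

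*Corollary 2*. In the setting of Theorem 1, suppose that $E_Q\min(|S-s_0|,|S-s_1|)\le\delta$ for some numbers $s_0$ and $s_1$. Then there are $\gamma_i$ and $\lambda_i$, determined by the network, $H$, $s_0$ and $s_1$, and a function $\beta$, such that

$$\frac1n\sum_iE_Q\big|E_Q(X_i\mid Z)-\gamma_i-\lambda_i\beta(Z)\big|\le2\delta+C(H/n)^{c\kappa}.$$

### 3.2 The latent models that arise

In general neither linearity nor any particular latent distribution can be deduced.

*Theorem 3*. Let $\pi$ be a positive distribution on $\{0,\ldots,\ell\}$, with $\ell\ge1$, and let $f_1,\ldots,f_K$ be monotone response functions on these levels. For every $\delta>0$ there are $\rho,\kappa>0$ and arbitrarily large networks satisfying (A1)–(A3) with the following properties. Apart from a fraction at most $\delta$, the nodes are divided equally among $K$ types. There is a function $\eta^*$ of $X$ such that, for any $d$ distinct nodes of types $k_1,\ldots,k_d$, the distribution of $\eta^*$ and these nodes is within $(d+1)\delta$ in total variation of $\pi(l)\prod_rf_{k_r}(x_r\mid l)$.

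Any $Z$ generated from $\eta^*$ has information at most $\log(\ell+1)$. Theorems 1 and 3 thus go in opposite directions: sampled scales from these networks approximate structural monotone models, and each such model with finitely many levels is approximated by a network.

### 3.3 The need for limited information and for connectivity

For fixed $\rho$ and $d$, the bound (2) vanishes when $\kappa\log(n/H)\to\infty$. Both factors in this condition are needed.

*Theorem 4*. (a) Assume (A2), let $X$ have distribution $P$, and let $Z=(X_i)_{i\in A}$. Then $Z$ has information at most $|A|\log(m+1)$. For distinct $i,j\in A$, the distribution of $(Z,X_i,X_j)$ is at total variation distance at least $\rho^4/4$ from every structural monotone model.

(b) For every $M>0$ there is a $\rho>0$ such that the following holds for all integers $\ell\ge2$ and $s\ge1$. There are a network with $m=2$ and $n=3\ell s$, satisfying (A1)–(A3) with $\kappa=1/(3\ell)$, and a binary $Z$ with information at most $3+ne^{-M/\kappa}$. For at least $2/9$ of the pairs $(i,j)$, the distribution of $(Z,X_i,X_j)$ is at distance at least $1/64$ from every structural monotone model.

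By (a), the error need not vanish when $H$ is proportional to $n$. By (b), it need not vanish when $\kappa\log(n/H)$ stays bounded, however large the bound. For example, take $s=\lceil e^{2M\ell}\rceil$ and let $\ell\to\infty$. The information then stays bounded and $\kappa\log n\to2M/3$. For bounded information, the threshold for connectivity is therefore of order $1/\log n$. Taking $\ell=2$ and letting $M$ grow with $n$ shows that (A2) cannot be dropped either.

## 4. Example: A Fully Connected Network

The exponent obtained for Theorem 1 is small, and that theorem should be read as an asymptotic statement. When every pair of nodes interacts, a bound on covariances with explicit constants is available. It comes from applying the familiar Gaussian representation of an Ising interaction (see Marsman et al., 2018) to only a part of the interaction.

*Proposition 1*. Suppose that $X$ follows (1) with $J_{ij}\ge\kappa/n$ for all $i\ne j$, and let $Z$ be any variable with values in $[0,1]$. Let $\eta=\sum_iX_i+e$, where $e$ is normal with mean zero and variance $n/\kappa$, independent of $(X,Z)$. Then the functions $P(X_i=a\mid\eta)$ are monotone, and

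$$\frac1{n^2}\sum_{i,j}E|\mathrm{Cov}(X_i,X_j\mid\eta)|\le\frac1{\kappa n},\qquad\frac1n\sum_iE|\mathrm{Cov}(X_i,Z\mid\eta)|\le\frac1{2\sqrt{\kappa n}}.$$

Consider 100 binary symptoms, with every conditional log odds ratio at least 0.04, so that $\kappa=4$. Beyond this minimum the interactions may have any size and pattern. One latent then leaves an average residual covariance of at most 0.0025 between symptoms, and of at most 0.025 between a symptom and any binary outcome. By comparison, if the mean score is split evenly between values near 0.1 and 0.9, the average covariance between symptoms before conditioning is about 0.16.

## 5. Implications and Conclusions

First, the results give one general reason why univariate models may fit. In a large network satisfying (A1)–(A3) with fixed constants, whatever association remains between typical items is univariate. The interactions need not have the rank-one form suggested by the exact equivalences.

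Second, passing structural tests for many treatments and outcomes need not favor a common cause over a network. It may well justify using a univariate summary for those variables. But the $\eta$ of Theorem 1 is a function of the nodes, and all of the causal activity lies with the nodes themselves.

Third, the results suggest where informative designs lie. Theorem 1 averages over items chosen without reference to $Z$. It does not cover a study that manipulates a particular node and then measures that node and its neighbors, or that selects items because they are thought to affect the outcome. Nor does it conflict with the rejection that VanderWeele and Vansteelandt (2022) report for the Satisfaction with Life Scale, which concerns linear measurement and five particular items.

Fourth, the network account itself acquires a testable implication. If sampled scales depart substantially from every structural monotone model for an outcome with few levels, then the domain is not a sufficiently large, well-connected, noisy network of the form (1) with non-negative interactions.

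Our results concern symmetric pairwise interactions in equilibrium. Whether the ordering in Theorem 2 extends to general directed dynamics remains open.

**Appendix**

In the proofs of Theorems 1 and 2 and their corollaries, $C$ denotes a constant depending only on $\rho$, which may change between occurrences. We use the chain rule for divergence, Pinsker's inequality $\mathrm{TV}^2\le D/2$, and the entropy inequality

$$E_QF\le D(Q\|P)+\log E_Pe^F. \tag{4}$$

Put $W_{ji}(b,a)=W_{ij}(a,b)$ and $\bar J_{ij}=W_{ij}(m,m)-W_{ij}(m,0)-W_{ij}(0,m)+W_{ij}(0,0)$. By (A1), $\bar J_{ij}\ge J_{ij}$. When all the other nodes move from $0$ to $m$, the conditional log odds of $X_i=m$ against $X_i=0$ change by $\sum_{j\ne i}\bar J_{ij}$. Hence (A2) gives

$$\sum_{j\neq i}\bar J_{ij}\le B:=2\log(1/\rho).$$

Also $m+1\le1/\rho$, and (A3) applied to one node gives $\kappa\le2B$. Set

$$L=B+e^B\rho^{-2},\qquad\alpha=\kappa/(64L)\le1/32.$$

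*Two subjects and their clusters.* For two configurations $X$ and $X'$, write $\xi_i=(X_i,X_i')$. Let $a_i$ and $b_i$ be the larger and smaller of these two values, let $u=(a_i,b_i)_{i\le n}$, and let $\sigma_i\in\{-1,0,1\}$ be the sign of $X_i-X_i'$. Define

$$K_{ij}=W_{ij}(a_i,a_j)+W_{ij}(b_i,b_j)-W_{ij}(a_i,b_j)-W_{ij}(b_i,a_j).$$

This is a sum of $(a_i-b_i)(a_j-b_j)$ local log odds ratios. Thus $0\le K_{ij}\le\bar J_{ij}$, and $K_{ij}\ge J_{ij}$ when $\sigma_i\sigma_j\ne0$.

Given $\xi$, place $\omega_{ij}$ links between each pair of nodes, where the $\omega_{ij}$ are independent Poisson variables with means $K_{ij}I(\sigma_i\sigma_j=1)$. A *cluster* is a connected component of the nodes with $\sigma_i\ne0$. The sign is constant on each cluster. Let $\mathbf P$ be the distribution of $(\xi,\omega)$ when $X$ and $X'$ are independent draws from $P$. The following lemma is the known cluster-swapping property.

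*Lemma 1.* Assume (A1). Under $\mathbf P$, given $(u,\omega)$, the signs of the clusters are independent and uniform on $\{-1,1\}$.

*Proof.* By (1), the probability of $\sigma$ given $u$ is proportional to $e^\Lambda$, where $\Lambda=\sum_{i<j}K_{ij}I(\sigma_i\sigma_j=1)$. The Poisson probabilities contribute a factor $e^{-\Lambda}$. The probability of $(\sigma,\omega)$ given $u$ is therefore proportional to

$$\prod_{i<j}\{K_{ij}I(\sigma_i\sigma_j=1)\}^{\omega_{ij}}/\omega_{ij}!,$$

with $0^0=1$. This is the same for every $\sigma$ that is constant on clusters, and is zero for every other $\sigma$. ∎

Now take $Q$, $Q'$ and $H$ as in Theorem 2, and put $h=H/n$. The left side of (3) is at most 1, so we may assume $1/n\le h\le1$. Let $\mathbf Q$ be the distribution of $(\xi,\omega)$ when $\xi$ is drawn from $Q\otimes Q'$ and links are placed by the same rule. Then $D(\mathbf Q\|\mathbf P)\le hn$.

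Call a cluster *large* if it has at least $k=\lceil h^{-1/4}\rceil$ nodes. Let $V^+$ and $V^-$ be the unions of the large clusters of each sign, and put

$$g(i,j)=\mathbf Q(i\in V^+,\ j\in V^-).$$

Lemma 2 shows that $V^+$ and $V^-$ have little direct contact. Lemma 3 allows this to be extended along paths, and Lemma 4 concludes that one of the two sets is small.

*Lemma 2.* $\sum_{i,j}J_{ij}\,g(i,j)\le Cnh^{1/8}$.

*Proof.* Let $T$ be the sum of $K_{ij}$ over pairs $i<j$ lying in two different large clusters. It is a function of $(u,\omega)$, and the sum in the lemma is at most $E_{\mathbf Q}T$.

Let $Y=\sum_{i<j}\omega_{ij}-\Lambda$. Given $\xi$, this is a centered Poisson variable with variance $\Lambda\le Bn/2$. Since $e^t-1-t\le t^2$ for $|t|\le1$,

$$E_{\mathbf P}e^{\pm tY}\le e^{Bnt^2/2},\qquad0<t\le1.$$

Let $\bar Y=E_{\mathbf P}(Y\mid u,\omega)$, and let $\mathcal A$ be the event that every large cluster is positive. There are at most $n/k$ large clusters, so Lemma 1 gives $\mathbf P(\mathcal A\mid u,\omega)\ge2^{-n/k}$. Given $(u,\omega)$, two different clusters agree in sign with probability $1/2$. Further conditioning on $\mathcal A$ raises this to 1 if both are large, and otherwise leaves it unchanged. Hence

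$$E_{\mathbf P}(Y\mid u,\omega,\mathcal A)=\bar Y-T/2.$$

Jensen's inequality now gives

$$E_{\mathbf P}e^{t\bar Y}\le e^{Bnt^2/2},\qquad E_{\mathbf P}e^{-t\bar Y+tT/2}\le2^{n/k}e^{Bnt^2/2}.$$

By Cauchy–Schwarz, $E_{\mathbf P}e^{tT/4}\le2^{n/(2k)}e^{Bnt^2/2}$. It follows from (4) that

$$E_{\mathbf Q}T\le\frac{4n}t\Big(h+\frac1{2k}+\frac{Bt^2}2\Big).$$

Take $t=h^{1/8}$. ∎

*Lemma 3.* There are numbers $e_v\ge0$ with $\sum_ve_v\le Cnh^{1/8}$ such that, for all nodes $v$ and $j$,

$$\sum_iJ_{vi}\,g(i,j)\le L\,g(v,j)+e_v.$$

*Proof.* Let $U$ contain each node independently with probability $p$, independently of $(\xi,\omega)$, and put $U_v=U\cup\{v\}$. Compare the conditional distributions of $\xi_v$ given $(\xi_i)_{i\notin U_v}$ under $\mathbf Q$ and $\mathbf P$. Let $D_v(p)$ be the divergence of the first from the second, averaged over $U$ and over the conditioning values under $\mathbf Q$.

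We first choose $p$. Give the nodes independent uniform labels in $[0,1]$, and apply the chain rule in decreasing order of label. If $v$ has label $p$, each other node comes later independently with probability $p$. Averaging over labels gives $\int_0^1\sum_vD_v(p)\,dp\le hn$. We can therefore fix $p\le h^{1/2}$ with $\sum_vD_v(p)\le nh^{1/2}$.

Let $\pi_v$ be the $\mathbf Q$-probability that $\sigma_v=1$, given $U$ and $(\xi_i)_{i\notin U_v}$. By (A2), the corresponding probability under $\mathbf P$ is at least $\rho^2$. With $\Delta_v=(\rho^2-\pi_v)^+$, Pinsker's inequality gives $E\Delta_v^2\le D_v(p)/2$, and so

$$\sum_vE\Delta_v\le nh^{1/4}. \tag{5}$$

Define $V_v^+$ and $V_v^-$ in the same way as $V^+$ and $V^-$, after deleting the nodes of $U_v$ and their links. Then $V_v^\pm\subset V^\pm$. Suppose that $v\notin V^+\cup V^-$ and $i\in V^\pm$. Then $i$ belongs to a connected set of $k$ nodes not containing $v$, and $U$ meets this set with probability at most $kp$. If it does not, $i\in V_v^\pm$. Separating the cases $v\in V^+$, $v\in V^-$ and neither, we obtain

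$$g(i,j)\le g(v,j)+g(i,v)+\mathbf Q(i\in V_v^+,\ j\in V_v^-)+2kp.$$

Put $\beta_v=\sum_{i\in V_v^+}J_{vi}\le B$. Multiplying by $J_{vi}$ and summing gives

$$\sum_iJ_{vi}g(i,j)\le Bg(v,j)+\sum_iJ_{vi}g(i,v)+E\{\beta_vI(j\in V_v^-)\}+2Bkp. \tag{6}$$

To bound the third term, condition on $U$, on $(\xi_i)_{i\notin U_v}$, and on the links among nodes outside $U_v$. This determines $V_v^\pm$. Those links depend on $\xi$ only through the coordinates outside $U_v$, so the conditional probability of $\sigma_v=1$ is still $\pi_v$. Given also any value of $\xi_v$ with $\sigma_v=1$, the number of links from $v$ to $V_v^+$ is Poisson with mean at least $\beta_v$. There is thus such a link with probability at least $1-e^{-\beta_v}\ge e^{-B}\beta_v$, and in that case $v\in V^+$. Therefore

$$g(v,j)\ge e^{-B}E\{\pi_v\beta_vI(j\in V_v^-)\}.$$

Since $\rho^2\le\pi_v+\Delta_v$, the third term of (6) is at most $\rho^{-2}\{e^Bg(v,j)+BE\Delta_v\}$. The stated inequality follows with

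$$e_v=\sum_iJ_{vi}g(i,v)+2Bkp+B\rho^{-2}E\Delta_v.$$

Lemma 2, (5) and $kp\le2h^{1/4}$ give the bound on $\sum_ve_v$. ∎

*Lemma 4.* $E_{\mathbf Q}\min(|V^+|,|V^-|)\le Cnh^\alpha$.

*Proof.* Let $e^{tJ}$ be the matrix exponential. For $t\ge0$ its entries are non-negative and its row sums are at most $e^{Bt}$. Define

$$G(t)=\sum_{i,j}(e^{tJ})_{ij}\,g(i,j)=E_{\mathbf Q}\big(1_{V^+}^Te^{tJ}1_{V^-}\big).$$

The sets $V^+$ and $V^-$ are disjoint, so $G(0)=0$. Lemma 3 gives $G'(t)\le LG(t)+e^{Bt}\sum_ve_v$. Since $L-B\ge1$,

$$G(t)\le Cnh^{1/8}e^{Lt}. \tag{7}$$

We next claim that, for $0<\delta\le1$ and any sets with $|A|,|A'|\ge\delta n$,

$$1_A^Te^{tJ}1_{A'}\ge n/2\qquad\text{at }t=(4/\kappa)\log(3/\delta). \tag{8}$$

Let $y(s)$ solve $\dot y_i=(1-y_i)\sum_jJ_{ij}y_j$ with $y(0)=1_A$. The solution stays in $[0,1]^n$. As $\dot y\le Jy$ coordinatewise, variation of constants gives $y(s)\le e^{sJ}1_A$. Apply (A3) to a random set containing each $i$ independently with probability $y_i$, and take expectations. With $\bar y=n^{-1}\sum_iy_i$, this gives

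$$\sum_i\dot y_i\ge\frac\kappa n\sum_{i\ne j}y_j(1-y_i)\ge\kappa(n-1)\bar y(1-\bar y),$$

where we used $\sum_iy_i(1-y_i)\le n\bar y(1-\bar y)$. Thus $\dot{\bar y}\ge(\kappa/2)\bar y(1-\bar y)$, which implies $\bar y(t/2)\ge3/4$. The same holds for the solution $\tilde y$ started from $1_{A'}$. Since $J$ is symmetric, evaluating both solutions at time $t/2$ gives

$$1_A^Te^{tJ}1_{A'}\ge\sum_iy_i\tilde y_i\ge\sum_i(y_i+\tilde y_i-1)\ge n/2.$$

This proves (8). Combining it with (7),

$$\mathbf Q\{\min(|V^+|,|V^-|)\ge\delta n\}\le Ch^{1/8}(3/\delta)^{4L/\kappa}.$$

Take $\delta=3h^\alpha$; if this exceeds 1 the lemma is trivial. The right side is then $Ch^{1/16}\le Ch^\alpha$, and the lemma follows. ∎

*Proof of Theorem 2.* For weights $w_i\in[0,m]$ depending only on $u$, let

$$R(w)=\frac1n\sum_{i\notin V^+\cup V^-}w_i\sigma_i.$$

Under $\mathbf P$, given $(u,\omega)$, this is a linear combination of independent signs, one for each cluster that is not large. The squared coefficients sum to at most $m^2k/n$. Hence $E_{\mathbf P}e^{t|R(w)|}\le2e^{t^2m^2k/(2n)}$. Using (4) with $t=n(h/k)^{1/2}$, and $hn\ge1$, we obtain

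$$E_{\mathbf Q}|R(w)|\le C(hk)^{1/2}\le Ch^{3/8}. \tag{9}$$

Choose $w_i=1$ if $q_i(a_i)q_i'(b_i)>q_i(b_i)q_i'(a_i)$, and $w_i=0$ otherwise. The left side of (3) is then the $\mathbf Q$-expectation of $n^{-1}\sum_iw_i\sigma_i$, and this variable is at most $|V^+|/n+|R(w)|$.

With the weights $\tilde w_i=a_i-b_i$ we have $S-S'\ge|V^+|/n-m|V^-|/n-|R(\tilde w)|$. Consequently

$$\frac{|V^+|}n\le(S-S')^++\frac mn\min(|V^+|,|V^-|)+|R(\tilde w)|,$$

this being trivial when the minimum is $|V^+|$. Lemma 4 and (9) now give (3), with error term $Ch^\alpha$. ∎

*Proof of Theorem 1.* Put $h=H/n$ and $\epsilon=h^{\alpha/4}$. We prove the bound $Cd\epsilon$, so that $c=1/(256L)$. Let $\eta=\lfloor S/\epsilon\rfloor$, which has at most $(m+1)/\epsilon$ levels, and let

$$H^*=2(m+1)H/\epsilon^2.$$

Then $H^*/n\le Ch^{1/2}$. For any two distributions that each have divergence at most $H^*$ from $P$, the error term just obtained for (3) is therefore at most $Ch^{\alpha/2}=C\epsilon^2$.

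Call a level $l$ *accessible* if $P(\eta=l)\ge e^{-H^*}$. At least one level is accessible. For each such level, $P^l=P(\cdot\mid\eta=l)$ satisfies $D(P^l\|P)\le H^*$. Denote its marginals by $p_i^l$.

*Step 1: the response functions.* Define

$$r_i^l(a)=E_{P^l}\{P(X_i=a\mid X_1,\ldots,X_{i-1})\}.$$

By (A2), $r_i^l(a)\ge\rho$. The chain rule, Pinsker's inequality and Jensen's inequality give

$$\frac1n\sum_i\|p_i^l-r_i^l\|_1\le(2H^*/n)^{1/2}\le C\epsilon^2. \tag{10}$$

Put $\theta_i^l(a)=\log\{r_i^l(a)/r_i^l(a-1)\}$ for $a=1,\ldots,m$. For accessible $l'<l$, apply (3) with $Q=P^{l'}$ and $Q'=P^l$, so that $(S-S')^+=0$. Keep the terms with $b=a-1$, and use (10) to replace $p$ by $r$. The resulting products are at least $\rho^2$, and the logarithm is Lipschitz on $[\rho^2,1]$. Hence

$$\frac1n\sum_{i,a}\{\theta_i^{l'}(a)-\theta_i^l(a)\}^+\le C\epsilon^2. \tag{11}$$

Let $f_i(\cdot\mid l)$ be the distribution whose adjacent log odds are $\max_{l'\le l}\theta_i^{l'}(a)$, with the maximum over accessible levels. At an inaccessible level, use the nearest accessible level below it, or the lowest accessible level if there is none below. These response functions are monotone.

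Summing (11) over the at most $(m+1)/\epsilon$ values of $l'$ shows that taking the maximum changes the log odds by at most $C\epsilon$ on average over $i$. Probabilities are Lipschitz functions of adjacent log odds. Together with (10), this gives

$$\frac1n\sum_i\|f_i(\cdot\mid l)-p_i^l\|_1\le C\epsilon\qquad\text{for every accessible }l. \tag{12}$$

*Step 2: other distributions within a level.* Let $\nu$ be any distribution supported on $\{\eta=l\}$ with $D(\nu\|P)\le H^*$. Since $D(\nu\|P)\ge-\log P(\eta=l)$, the level is accessible. Apply (3) to $\nu$ and $P^l$ in both orders, noting that $|S-S'|\le\epsilon$. Because

$$\nu_i(a)-p_i^l(a)=\sum_b\{\nu_i(a)p_i^l(b)-\nu_i(b)p_i^l(a)\},$$

we obtain $n^{-1}\sum_i\|\nu_i-p_i^l\|_1\le C\epsilon$. By (12),

$$\frac1n\sum_i\|\nu_i-f_i(\cdot\mid l)\|_1\le C\epsilon. \tag{13}$$

*Step 3: conditioning on $Z$ and on earlier items.* We may assume $d\le1/\epsilon$, since otherwise the bound is trivial. Fix $r\le d$ and $i_1,\ldots,i_{r-1}$, and let $Z_r=(Z,\eta,X_{i_1},\ldots,X_{i_{r-1}})$. Conditioning on $Z_r$ instead of $Z$ increases the expected divergence by the conditional mutual information of $X$ and $Z_r$ given $Z$. This is at most the entropy of the added variables, so

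$$E_QD(Q_{X\mid Z_r}\|P)\le H+\log\{(m+1)/\epsilon\}+d\log(m+1)\le\epsilon H^*.$$

By Markov's inequality, Step 2 applies to $\nu=Q_{X\mid Z_r}$ with probability at least $1-\epsilon$. Thus

$$\frac1n\sum_iE_Q\,\mathrm{TV}\{Q_{X_i\mid Z_r},\,f_i(\cdot\mid\eta)\}\le C\epsilon. \tag{14}$$

For $r=0,\ldots,d$, consider the distribution in which $(Z,\eta)$ and the first $r$ items are drawn from $Q$, and the remaining items are drawn independently from their response functions. The cases $r=d$ and $r=0$ are the two distributions in (2). The distance between cases $r$ and $r-1$ is the summand of (14) with $i=i_r$. Summing over $r$ and averaging over the indices proves (2). ∎

*Proof of Corollaries 1 and 2.* The total variation distance between $N$-fold products is at most $N$ times that between their factors. This gives Corollary 1.

For Corollary 2, let $\mu_i(l)$ be the mean of $f_i(\cdot\mid l)$, and let $\bar\mu=n^{-1}\sum_i\mu_i$. By (14) with $r=1$,

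$$\frac1n\sum_iE_Q|E_Q(X_i\mid Z,\eta)-\mu_i(\eta)|\le C\epsilon. \tag{15}$$

Since $\eta$ determines $S$ to within $\epsilon$, it follows that $E_Q|S-\bar\mu(\eta)|\le C\epsilon$. For $t=0,1$, let $l_t$ be a level minimizing $|\bar\mu(l)-s_t|$. Let $t(\eta)\in\{0,1\}$ minimize $|\bar\mu(\eta)-s_t|$. All the $\mu_i$ are non-decreasing, so

$$\frac1n\sum_i|\mu_i(\eta)-\mu_i(l_{t(\eta)})|=|\bar\mu(\eta)-\bar\mu(l_{t(\eta)})|\le2\min_t|\bar\mu(\eta)-s_t|.$$

The right side has expectation at most $2\delta+C\epsilon$. The result follows from (15), with $\gamma_i=\mu_i(l_0)$, $\lambda_i=\mu_i(l_1)-\mu_i(l_0)$ and $\beta(z)=Q\{t(\eta)=1\mid Z=z\}$. ∎

*A sufficient condition for (A3).* Both remaining constructions use the following fact. Suppose that (A1) holds and that the nodes are partitioned into a sequence of at least two groups $G_l$. If $J_{ij}\ge s/(|G_l||G_{l+1}|)$ whenever $i\in G_l$ and $j\in G_{l+1}$, then (A3) holds with $\kappa=s/n$.

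To see this, let $t_l=|A\cap G_l|/|G_l|$, and let $\zeta_l$ be independent Bernoulli variables with means $t_l$. The sum in (A3) is at least $s\sum_l\Pr(\zeta_l\ne\zeta_{l+1})$, which is at least $s$ times the probability that the $\zeta_l$ are not all equal. That probability is at least $t_l(1-t_{l'})$ for every $l$ and $l'$. This is clear for $l\ne l'$, and for $l=l'$ it holds because $\zeta_l$ differs from a neighbor with probability at least $\min(t_l,1-t_l)$. Finally, $|A|(n-|A|)/n^2$ is a weighted average of the products $t_l(1-t_{l'})$.

*Proof of Theorem 3.* After an arbitrarily small change in the $f_k$, we may assume that their adjacent log odds are strictly increasing in $l$. Take $\ell$ blocks of $N$ *core* nodes, and $RN$ nodes of each of the $K$ types. Fix the integer $R$ so that $\ell/(\ell+KR)\le\delta$.

Let $y_l\in[0,1]$ be the sum of block $l$ divided by $mN$. For $l=0,\ldots,\ell$, let $v_l\in\{0,1\}^\ell$ consist of $l$ ones followed by zeros. Define

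$$\psi_k(a,y)=\log f_k(a\mid0)+\sum_{l=1}^\ell y_l\log\frac{f_k(a\mid l)}{f_k(a\mid l-1)},\qquad\Pi(y)=\sum_{l=1}^\ell y_l(1-y_l)+\sum_{l=1}^{\ell-1}y_{l+1}(1-y_l).$$

Then $\psi_k(a,v_l)=\log f_k(a\mid l)$. On the unit cube, $\Pi$ is non-negative and vanishes exactly at $v_0,\ldots,v_\ell$. For $b>0$ and $\theta\in\mathbb R^\ell$, let

$$P(x)\propto\exp\Big[N\{\theta\cdot y-b\Pi(y)\}+\sum_{\text{typed }i}\psi_{k(i)}(x_i,y)\Big],$$

where $k(i)$ is the type of node $i$. This has the form (1) and satisfies (A1). Each core node is joined to each typed node with strength at least a positive constant times $1/N$. The preceding fact, applied to these two groups, gives (A3) with $\kappa$ independent of $N$.

Summing out the typed nodes contributes $NF(y)$ to the exponent, where $F(y)=R\sum_k\log\sum_ae^{\psi_k(a,y)}$. This function is bounded on the cube, and $F(v_l)=0$. Put $y^*=\sum_l\pi(l)v_l$ and

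$$\Phi(\theta)=\frac1N\log\sum_{\text{core configurations}}\exp\big[N\{\theta\cdot(y-y^*)-b\Pi(y)+F(y)\}\big].$$

The point $y^*$ is interior to the simplex with vertices $v_l$. Hence $\Phi(\theta)\ge\max_l\theta\cdot(v_l-y^*)\ge c_1\|\theta\|$ for some $c_1>0$, while $\Phi(0)\le\ell\log(m+1)+\max F$. So $\Phi$ has a minimizer, which is bounded uniformly in $b$ and $N$. Choose this $\theta$. The gradient of $\Phi$ vanishes there, which gives $E(y)=y^*$.

Since $\Phi(\theta)\ge0$, we have $P\{\Pi(y)\ge t\}\le e^{N(c_2-bt)}$ for every $t>0$, with $c_2$ independent of $b$ and $N$. Let $\eta^*$ be the index of a vertex $v_l$ nearest to $y$. Then $E\|y-v_{\eta^*}\|\to0$ as $b\to\infty$, uniformly in $N$. Thus $E(v_{\eta^*})\to y^*$. The coordinates of $E(v_{\eta^*})$ are the probabilities $P(\eta^*\ge l)$, so the distribution of $\eta^*$ tends to $\pi$.

Given the core, the typed nodes are independent, with probabilities proportional to $e^{\psi_k(a,y)}$. These are continuous in $y$ and equal $f_k(a\mid l)$ at $y=v_l$. For a large fixed $b$, the error in the distribution of $\eta^*$ and the expected error for each item are therefore at most $\delta$, including the initial change in the $f_k$. This gives the bound $(d+1)\delta$. Finally, changing one node changes the exponent by an amount bounded independently of $N$, which gives (A2). ∎

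*Proof of Theorem 4.* For two independent subjects and two sets $E_1,E_2$ of values of $Z$, define

$$\Psi=E\{I(Z\in E_1,\ Z'\in E_2)(X_i-X_i')(X_j-X_j')\}.$$

Under a structural monotone model $\Psi\ge0$. Indeed, given both latents and $(Z,Z')$, the product of differences has expectation $\{\mu_i(\eta)-\mu_i(\eta')\}\{\mu_j(\eta)-\mu_j(\eta')\}\ge0$, where $\mu_i$ and $\mu_j$ are the mean responses. Changing the distribution of a subject by $t$ in total variation changes $\Psi$ by at most $4m^2t$. Any distribution is therefore at distance at least $-\Psi/(4m^2)$ from every structural monotone model.

(a) The information is the entropy of $Z$, which is at most $|A|\log(m+1)$. Let $E_1$ and $E_2$ specify that $(X_i,X_j)$ equals $(m,0)$ and $(0,m)$ respectively. Each has probability at least $\rho^2$, so $\Psi\le-m^2\rho^4$.

(b) Code the categories as $-1,0,1$. Take end groups $G_0$ and $G_{\ell+1}$ of size $N=\ell s$, and intermediate groups $G_1,\ldots,G_\ell$ of size $s$. With $y_l$ the mean of group $l$, let

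$$P(x)\propto\exp\Big\{8N(y_0^2+y_{\ell+1}^2)+s\sum_{l=0}^\ell y_ly_{l+1}-b\sum_{i\in G_1\cup\cdots\cup G_\ell}x_i^2\Big\}.$$

Choose $b$ so that $p=2e^{2-b}$ satisfies $16p\le\min(1/2,e^{-3M})$. Then (A1) holds, (A2) holds with $\rho$ depending only on $b$, and (A3) holds with $\kappa=s/n=1/(3\ell)$.

Write $y=y_0$ and $\tilde y=y_{\ell+1}$. Summing out the intermediate groups leaves the exponent $8N(y^2+\tilde y^2)+F(y,\tilde y)$, where $F$ is the log normalizing constant of the intermediate network. Both first derivatives of $F$ are at most $s$ in absolute value, so $F$ varies by at most $4s\le2N$ on $[-1,1]^2$. Comparison with the configuration in which both end groups are identically 1 gives

$$P\{\min(|y|,|\tilde y|)<1/2\}\le9^Ne^{-6N+2N}\le1/2. \tag{16}$$

The mixed derivative of $F$ is the covariance of the totals of $G_1$ and $G_\ell$ in the intermediate network. Apply Lemma 1 to that network. It shows that $\mathrm{Cov}(X_i,X_j)=\frac12E\{(X_i-X_i')(X_j-X_j')\}$ lies between zero and twice the probability that $i$ and $j$ share a cluster.

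Each intermediate node is non-zero with conditional probability at most $p$. Any $r+1$ specified nodes therefore all have $\sigma_i\ne0$ with probability at most $(2p)^{r+1}$. Also $K_{ij}\le4J_{ij}$ and $\sum_jJ_{ij}\le2$. A union bound over self-avoiding paths from $G_1$ to $G_\ell$ gives

$$0\le\frac{\partial^2F}{\partial y\,\partial\tilde y}\le2s\sum_{r\ge\ell-1}(2p)^{r+1}8^r\le\frac s2(16p)^\ell=:\chi.$$

Thus $|F(y,\tilde y)-F(y,0)-F(0,\tilde y)+F(0,0)|\le\chi$. By symmetry $F(0,\cdot)$ is even, and so $|F(y,\tilde y)-F(y,-\tilde y)|\le2\chi$.

Let $\mathcal B_1=\{y\ge1/2,\ \tilde y\le-1/2\}$ and $\mathcal B_2=\{y\le-1/2,\ \tilde y\ge1/2\}$. By the last inequality, (16) and the symmetry $x\mapsto-x$, each has probability at least $e^{-2\chi}/8$. Let $Z$ be uniform on $\{1,2\}$, with $Q_{X\mid Z=z}=P(\cdot\mid\mathcal B_z)$. Then

$$\mathcal I(Q)\le\log8+2\chi\le3+ne^{-M/\kappa}.$$

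Take $E_1=\{1\}$, $E_2=\{2\}$, and $i$ and $j$ in opposite end groups. Such pairs make up $2/9$ of all pairs. By exchangeability within each group, $X_i$ and $X_j$ may be replaced in $\Psi$ by their group means. This gives $\Psi\le-1/4$, and hence a distance of at least $1/64$. ∎

*Proof of Proposition 1.* We use the following facts from Karlin and Rinott (1980). A positive density on a product of totally ordered sets is multivariate totally positive of order two if its logarithm has non-negative mixed differences in every pair of variables. Its marginal and conditional densities then have the same property, and under any such density increasing functions have non-negative covariance.

Up to a constant, the joint log density of $(X,\eta)$ is $\log P(x)-\kappa(\eta-\sum_ix_i)^2/(2n)$. Its adjacent mixed differences in $(x_i,x_j)$ are at least $J_{ij}-\kappa/n\ge0$, and those in $(x_i,\eta)$ are positive. Hence the response functions are monotone, and $\mathrm{Cov}(X_i,X_j\mid\eta)\ge0$ for all $i$ and $j$. These covariances sum to $\mathrm{Var}(\sum_iX_i\mid\eta)$, whose expectation is at most $E(\sum_iX_i-\eta)^2=n/\kappa$. This is the first bound.

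For the second, let $t_i$ be the sign of $\mathrm{Cov}(X_i,Z\mid\eta)$. Since $\mathrm{Var}(Z\mid\eta)\le1/4$ and the covariances between nodes are non-negative,

$$\sum_i|\mathrm{Cov}(X_i,Z\mid\eta)|=\mathrm{Cov}\Big(\sum_it_iX_i,\,Z\ \Big|\ \eta\Big)\le\frac12\mathrm{Var}\Big(\sum_iX_i\ \Big|\ \eta\Big)^{1/2}.$$

Taking expectations and applying Jensen's inequality gives the result. ∎
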